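# Set Systems with Polylogarithmic Linear Discrepancy and Polynomial Hereditary Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear discrepancy of a matrix is at most its hereditary discrepancy. This paper shows that the converse fails badly even for incidence matrices of set systems. For every sufficiently large $n$ there is a $0,1$ matrix $A$ with $n$ columns and at most $n$ rows such that

$$\operatorname{lindisc}(A)=\mathcal O(\log^3 n)\qquad\text{and}\qquad \operatorname{herdisc}(A)\ge n^{1/100}.$$

The ratio of the two quantities is at most $2n$ for any non-zero $0,1$ matrix, so its worst-case order is $n^{\Theta(1)}$. This answers, for $0,1$ matrices and up to the exponent, a question of Li and Nikolov on matrices with bounded entries.

We also show that the two discrepancies agree up to a factor polylogarithmic in the size of the matrix if the ground set belongs to the set system. Consequently, adding one set can raise the linear discrepancy from polylogarithmic to polynomial.

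## 1 Introduction and Results

**1.1 Lattice Approximation, Linear and Hereditary Discrepancy.** Given $A\in\mathbb R^{m\times n}$ and $p\in[0,1]^n$, the lattice approximation problem asks for a $0,1$ vector $z$ with $Az$ close to $Ap$. The best error attainable for $p$, and its worst case over all $p$, are

$$\operatorname{lindisc}(A,p):=\min_{z\in\{0,1\}^n}\|A(p-z)\|_\infty,\qquad \operatorname{lindisc}(A):=\max_{p\in[0,1]^n}\operatorname{lindisc}(A,p).$$

The latter is the *linear discrepancy* of $A$. The *discrepancy* is $\operatorname{disc}(A):=\min_{\chi\in\{-1,1\}^n}\|A\chi\|_\infty$, and the *hereditary discrepancy* $\operatorname{herdisc}(A)$ is the largest discrepancy of a submatrix. We identify a set system with its incidence matrix, whose rows are the sets and whose columns are the points.

The standard way to bound the linear discrepancy is the following result [LSV86].

**THEOREM 1.1. (Lovász, Spencer, Vesztergombi, 1986)** *Every real matrix $A$ satisfies $\operatorname{lindisc}(A)\le\operatorname{herdisc}(A)$.*

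Our subject is how much this inequality can lose on a set system. In other words, can every fractional vector be rounded well although some set of points has no balanced coloring?

**1.2 Previous Results.** The set systems of hereditary discrepancy at most one are the totally unimodular ones. For these, Doerr [Doe01] and, independently, Bohman and Holzman [BH05] proved the sharp bound $\operatorname{lindisc}(A)\le 1-\frac1{n+1}$.

For general matrices, the hereditary discrepancy is understood up to logarithmic factors. Matoušek, Nikolov and Talwar [MNT20] approximate it in polynomial time within a factor $\mathcal O(\log^{3/2}m)$ by a factorization norm. It is also close to the determinant bound $\operatorname{detlb}(A)$, the maximum of $|\det A'|^{1/k}$ over all $k$ and all $k\times k$ submatrices $A'$. We will use the inequality

$$\operatorname{herdisc}(A)=\mathcal O\big(\sqrt{\log m\log n}\big)\cdot\operatorname{detlb}(A)\qquad(m,n\ge2)\tag{1.1}$$

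of Jiang and Reis [JR22].

No comparable description is available for the linear discrepancy. The one-row matrix $(1,2,4,\dots,2^{n-1})$ has linear discrepancy $\frac12$ and hereditary discrepancy $2^{n-1}$, but this example depends on its large entries. Li and Nikolov [LN20, footnote 2] ask whether the linear discrepancy can still be much smaller than the hereditary discrepancy when the entries are bounded.

For set systems, Matoušek [Mat00] showed that adding points cannot always hide a subsystem. He found a set system such that every system containing it as an induced subsystem has linear discrepancy at least $1$ (at least $2$ in his normalization). We know of no earlier family of set systems on which the two discrepancies differ by more than a polylogarithmic factor.

**1.3 Our Contribution.** The main result is

**THEOREM 1.2.** *For every sufficiently large $n$ there is a matrix $A\in\{0,1\}^{m\times n}$ with $m\le n$ such that*

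$$\operatorname{lindisc}(A)=\mathcal O(\log^3n)\qquad\text{and}\qquad\operatorname{herdisc}(A)\ge n^{1/100}.$$

A non-zero $0,1$ matrix has linear discrepancy at least $\frac12$ and hereditary discrepancy at most $n$. Thus a polynomial ratio is the largest possible. By the results quoted above, the determinant bound and the factorization norm also exceed the linear discrepancy of our matrices by a factor $n^{\Omega(1)}$.

The construction is probabilistic, and the exponents $3$ and $\frac1{100}$ are not optimized. We do not know whether constant linear discrepancy is compatible with polynomial hereditary discrepancy.

The gap disappears if a few sets cover the ground set.

**THEOREM 1.3.** *Let $A\in\{0,1\}^{m\times n}$ with $m,n\ge2$. Suppose that there are $r$ rows whose sum is positive in every column. Then*

$$\operatorname{herdisc}(A)=\mathcal O\big(r\log^{1/2}m\,\log^{3/2}n\big)\cdot\operatorname{lindisc}(A).$$

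The case $r=1$ is that of an all-ones row, where a rounding must also approximately preserve the sum of the variables. In this case Theorems 1.1 and 1.3, together with [MNT20], give a polylogarithmic approximation of the linear discrepancy in polynomial time. Combining Theorems 1.2 and 1.3 gives

**COROLLARY 1.4.** *Appending an all-ones row to the matrices of Theorem 1.2 raises their linear discrepancy from $\mathcal O(\log^3n)$ to $\Omega(n^{1/100}/\log^2n)$.*

Here is the idea behind Theorem 1.2. If a column is repeated many times, the total weight of its copies can be moved far in at least one direction. That direction is dictated by $p$. Suppose that the differences $e_{i'}-e_i$ of unit vectors were available as such columns. Their directions would define a tournament on the rows, and rounding errors could be passed along a directed path until they cancel.

To avoid negative entries, we use the columns $\mathbf 1_I-e_i+e_{i'}$ for certain sets $I\ni i$, called intervals. The unwanted multiples of $\mathbf 1_I$ must then be cancelled. For this purpose every column of a sparse matrix of large discrepancy receives an additional part, called its carrier. Small sets of these columns are easy to round directly. For large sets, a slight change in the weights of the carriers cancels enough intervals to serve almost all rows, whatever directions $p$ dictates.

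## 2 Definitions and Notation

We write $[k]:=\{1,\dots,k\}$ and $\log:=\log_2$. The indicator vector of $I\subseteq[m]$ is $\mathbf 1_I$. Vectors indexed by a subset of $[m]$ are extended by zeros. We use three standard facts.

* **(F1)** An extremal point of the intersection of a box with the solution set of $k$ linear equations has at most $k$ coordinates strictly between their bounds.
* **(F2)** If $X$ is a sum of independent $0,1$ random variables and $\mathbb EX\le\mu$, then $\Pr(X\ge2\mu)\le e^{-\mu/3}$.
* **(F3)** If a digraph has no independent set of more than $\alpha$ vertices, then its vertex set can be partitioned into at most $\alpha$ directed paths (Gallai and Milgram [GM60]).

Until the end of Section 5, $s$ is a sufficiently large power of two, and asymptotic notation refers to $s\to\infty$. Set

$$m:=s^{15},\qquad J:=s^8,\qquad \ell:=2\log s,\qquad D:=12\log m,\qquad \delta:=\frac1{8s},$$

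$$N:=2^8s^2,\qquad M:=\frac{4sN}{\delta}=2^{13}s^4,\qquad Q:=\frac{128\,\ell M}{\delta}=2^{23}\ell s^5,\qquad\Lambda:=4Ns^7 .$$

There are $\ell$ *layers*, each consisting of $J$ *chains*. A *position* is a pair $(\gamma,q)$, where $\gamma$ is a chain and $q\in[Q]$. The set $\mathcal P$ of all positions has size

$$P:=\ell JQ=\mathcal O(s^{13}\log^2s).$$

Note that $\delta m=s^{14}/8$ is much larger than $P$.

In Section 3 we assign to each row $i\in[m]$ one position in each layer. Given such an assignment, the *prefix* $X_{\gamma,q}$ is the set of rows having one of the positions $(\gamma,1),\dots,(\gamma,q)$. Put $X_{\gamma,0}:=\emptyset$. We call $X_{\gamma,Q}$ the *support* of $\gamma$, so every row lies in exactly $\ell$ supports. An *interval* is a set $X_{\gamma,q}\setminus X_{\gamma,q'}$ with $0\le q'<q\le Q$.

A matrix $E$ with $m$ rows and at most $s^{50}$ columns is *tame* if $E=E_1+E_2$, where

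* every column of $E_1$ is a sum of at most $\ell$ terms $\pm\mathbf 1_{X_{\gamma,q}}$, and
* $E_2$ has entries in $\{-1,0,1\}$, and for every non-empty set $G$ of columns, fewer than $|G|/4$ rows of $E_2$ have at least $D$ non-zero entries in $G$.

The next lemma combines the method of Beck and Fiala [BF81] with the block argument that Bohus [Boh90] used for permutations.

**LEMMA 2.1.** *Every tame matrix has linear discrepancy at most*

$$K:=(4\ell^2+D)(1+50\log s)=\mathcal O(\log^3s).$$

*Proof.* We round a given vector $p$ in phases. Let $G\neq\emptyset$ be the set of its fractional coordinates at the start of a phase. The other coordinates stay fixed.

For each chain $\gamma$, list the terms $\pm\mathbf 1_{X_{\gamma,q}}$ that occur in the columns $G$ of $E_1$, in order of decreasing $q$. Cut the list into blocks of $4\ell$ consecutive terms and a shorter remainder. For each full block, require that the corresponding signed sum of variables keeps its value. This gives at most $|G|/4$ equations in total. Also require that $(E_2p)_i$ keeps its value for each row $i$ of $E_2$ with at least $D$ non-zero entries in $G$. Altogether there are fewer than $|G|/2$ equations. By (F1) we can move to a solution in the unit cube with fewer than $|G|/2$ fractional coordinates.

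Each entry of $E_2p$ changes by at most $D$. The contribution of one chain to $(E_1p)_i$ is a sum over an initial part of its list, so it changes by at most $4\ell$. Only $\ell$ chains contribute to row $i$. Thus a phase causes an error of at most $4\ell^2+D$, and there are at most $1+50\log s$ phases. $\square$

## 3 The Construction

**3.1 Carriers.** Both rows and columns will receive $\ell$ random positions. This redundancy was suggested by a construction of Balla, Hambardzumyan and Tomon [BHT25] of $0,1$ matrices with small factorization norm and no large constant submatrix.

A *slab* is a set of the form

$$\Big\{(\pi_1,\dots,\pi_\ell)\in\mathcal P^\ell\ \Big|\ |f(\pi_1)+\dots+f(\pi_\ell)|\le\tau\Big\}$$

with $f:\mathcal P\to\mathbb R$ and $\tau>0$. Its *density* is its size divided by $P^\ell$.

**LEMMA 3.1.** *There are an assignment of positions to the rows and tuples $\omega_1,\dots,\omega_m\in\mathcal P^\ell$ with the following properties.*

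*(i) Every support has at most $2s^7$ rows.*

*(ii) For every $U\subseteq\mathcal P$ with $|U|\le P/2$, at most $\delta m$ rows have all their positions in $U$.*

*(iii) Every slab of density at most $\delta/16$ contains $\omega_j$ for fewer than $\delta m/2$ indices $j$.*

*(iv) For every $j$, the $\ell$ prefixes given by the entries of $\omega_j$ are pairwise disjoint.*

*Proof.* Give each row a uniformly random position in each layer, and draw $2m$ uniformly random tuples from $\mathcal P^\ell$, all independently.

A support has expected size $m/J=s^7$. Hence (i) holds with probability $1-o(1)$ by (F2) and a union bound.

Fix $U$ as in (ii), and let $u_t$ be the fraction of the positions of layer $t$ that lie in $U$. The mean of the $u_t$ is at most $\frac12$. So a row has all its positions in $U$ with probability $\prod_tu_t\le2^{-\ell}=s^{-2}\le\delta/2$. By (F2), property (ii) fails with probability at most $2^Pe^{-\delta m/6}=o(1)$.

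To count slabs, scale $\tau$ to $1$. A slab is then determined by the signs of $2P^\ell$ affine functions of $f\in\mathbb R^P$. Any $k$ affine functions on $\mathbb R^P$ have at most $\sum_{h\le P}2^h\binom kh\le(2k+1)^P$ sign vectors. The number of slabs is therefore

$$\exp(\mathcal O(P\ell\log P))=\exp(\mathcal O(s^{13}\log^4s)).$$

A fixed slab of density at most $\delta/16$ contains at least $\delta m/2$ of the $2m$ tuples with probability at most $e^{-\delta m/12}$. Thus, with probability $1-o(1)$, property (iii) holds even when all $2m$ tuples are counted.

Different chains of one layer have disjoint supports. The supports of two chains from different layers meet with probability at most $m/J^2=1/s$. Two random positions belong to the same chain with probability $1/(\ell J)\le1/s$. Hence a tuple violates (iv) with probability at most $\ell^2/s=o(1)$. By Markov's inequality, with probability $1-o(1)$ at least $m$ tuples satisfy (iv). Keep $m$ of these. $\square$

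Fix these objects. For $\omega_j=(\pi_1,\dots,\pi_\ell)$ define the *carrier*

$$c_j:=\mathbf 1_{X_{\pi_1}}+\dots+\mathbf 1_{X_{\pi_\ell}},$$

and let $C$ be the $m\times m$ matrix with columns $c_1,\dots,c_m$. By (iv), $C$ is a $0,1$ matrix. Its rank is at most $P$.

**3.2 The Sparse Part.** The large discrepancy comes from a sparse random perturbation of $C$.

**LEMMA 3.2.** *There is a matrix $H\in\{0,1\}^{m\times m}$ such that $C+H$ is a $0,1$ matrix and*

*(i) every row of $H$ has at most $2s$ ones,*

*(ii) any set of at most $4\delta m$ columns of $C+H$ forms a tame matrix,*

*(iii) $\operatorname{disc}(C+H)=\Omega(\sqrt s)$.*

*Proof.* Put $H_{ij}=0$ if $C_{ij}=1$. Let all other entries be independent and equal to $1$ with probability $s/m$. Then (i) holds with probability $1-o(1)$ by (F2).

Let $G$ be a set of $k$ columns with $1\le k\le4\delta m=m/(2s)$. A given row of $H$ has at least $D$ ones in $G$ with probability at most $(ks/m)^D\le2^{-D}=m^{-12}$. The probability that some $G$ of size $k$ has $h:=\lceil k/4\rceil$ such rows is at most $m^{k}m^{h}m^{-12h}\le m^{-k}$. Summing over $k$ shows that (ii) holds with probability $1-o(1)$.

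By Lemma 3.1(i), $C$ has at most $2\ell s^7m$ ones. Hence at least $m/2$ of its rows have at most $m/4$ ones. Fix such a row $i$ and a vector $\chi\in\{-1,1\}^m$. There are at least $m/4$ columns $j$ with $C_{ij}=0$ on which $\chi$ has a common value. The sum of $H_{ij}$ over these columns is binomial with variance at least $s/8$, so it takes any one value with probability $\mathcal O(s^{-1/2})$. Conditioning on the other entries of the row, we obtain

$$\Pr\big(|((C+H)\chi)_i|\le\varepsilon_0\sqrt s\big)\le\tfrac18$$

for a small absolute constant $\varepsilon_0>0$. The rows are independent. Thus $\operatorname{disc}(C+H)\le\varepsilon_0\sqrt s$ has probability at most $2^m8^{-m/2}=o(1)$. $\square$

**3.3 The Matrix.** The *auxiliary vectors* are

$$a_I:=\mathbf 1_I\qquad\text{and}\qquad a_{I,i,i'}:=\mathbf 1_I-e_i+e_{i'},$$

where $I$ is an interval, $i\in I$ and $i'\in[m]\setminus I$. They are $0,1$ vectors, and we treat vectors with different indices as different. Let $B$ contain each auxiliary vector $2\Lambda$ times as a column, and set

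$$A:=(\,C+H\mid B\,).$$

There are at most $\ell JQ^2$ intervals, so the number of columns of $A$ is at most

$$m+2\Lambda\cdot\ell JQ^2\,(1+2s^7m)=\mathcal O(s^{49}\log^3s).\tag{3.2}$$

The matrix $B$ is tame. Indeed, $\mathbf 1_I$ is a difference of two prefix vectors, and the rest of a column has at most two non-zero entries. So in any non-empty set $G$ of columns, at most $2|G|/D<|G|/4$ rows contain $D$ or more of these remaining entries.

An *orientation* $\sigma$ assigns a sign $\sigma_a\in\{-1,1\}$ to each auxiliary vector $a$. We also write $\sigma_I$ and $\sigma_{I,i,i'}$ for these signs. Define

$$Z_\sigma:=\Big\{\sum_a\lambda_a\sigma_a\,a\ \Big|\ 0\le\lambda_a\le\Lambda\text{ for all auxiliary }a\Big\}.$$

The vector to be rounded will determine $\sigma$, and $Z_\sigma$ will be the set of corrections at our disposal.

## 4 Exchanging Carriers for Intervals

We first show that a linear functional that is small on many carriers is much smaller on a family of intervals covering almost all rows.

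**LEMMA 4.1.** *Let $y\in\mathbb R^m$ and $\tau>0$. Suppose that $|y\cdot c_j|\le\tau$ for at least $\delta m/2$ indices $j$. Then all but at most $\delta m$ rows lie in an interval $I$ with $|y\cdot\mathbf 1_I|\le\tau/M$.*

*Proof.* Put $f(\gamma,q):=y\cdot\mathbf 1_{X_{\gamma,q}}$. Call a position $(\gamma,q)$ *fresh* if

$$|f(\gamma,q)-f(\gamma,q')|>\tau/M\qquad\text{for all }0\le q'<q.$$

Let $W$ be the slab defined by $f$ and $\tau$. It contains $\omega_j$ exactly when $|y\cdot c_j|\le\tau$. By Lemma 3.1(iii), its density exceeds $\delta/16$.

Suppose that more than half of all positions are fresh, and choose $(\pi_1,\dots,\pi_\ell)\in\mathcal P^\ell$ uniformly. The probability that no $\pi_t$ is fresh is at most $2^{-\ell}=s^{-2}$.

Now fix $t$, and condition on the chain of $\pi_t$ and on all other entries of the tuple. Membership in $W$ confines $f(\pi_t)$ to a real segment of length $2\tau$. The values of $f$ at the fresh positions of one chain are more than $\tau/M$ apart, so at most $2M+1\le3M$ of them lie in this segment. Hence the probability that the tuple is in $W$ and $\pi_t$ is fresh is at most $3M/Q$. The density of $W$ is therefore at most

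$$s^{-2}+\frac{3\ell M}{Q}=s^{-2}+\frac{3\delta}{128}\le\frac\delta{16},$$

a contradiction.

So at most half of the positions are fresh. By Lemma 3.1(ii), all but at most $\delta m$ rows have a position $(\gamma,q)$ that is not fresh. For such a row, choose $q'<q$ with $|f(\gamma,q)-f(\gamma,q')|\le\tau/M$ and take $I=X_{\gamma,q}\setminus X_{\gamma,q'}$. $\square$

Duality turns this into an exact linear relation in which every interval appears with its prescribed sign.

**LEMMA 4.2.** *Let $\sigma$ be an orientation and $F\subseteq[m]$ with $|F|\ge\delta m$. Then there are $x\in\mathbb R^F$ and weights $w_{i,I}\ge0$, defined for all intervals $I$ and all $i\in I$, such that*

$$\|x\|_\infty\le\frac1{2s},\qquad\sum_{I\ni i}w_{i,I}\le1\ \text{ for all }i,\qquad\sum_{i,I}w_{i,I}\ge(1-\delta)m,\tag{4.3}$$

*and*

$$Cx+N\sum_{i,I}w_{i,I}\,\sigma_I\mathbf 1_I=0.\tag{4.4}$$

*Proof.* Let $Y$ be the set of values of the left side of (4.4) subject to (4.3). It is non-empty, compact and convex. By the separation theorem it suffices to show that $\min_{u\in Y}y\cdot u\le0$ for every $y\in\mathbb R^m$.

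Set $S:=\sum_{j\in F}|y\cdot c_j|$ and let $\tau>2S/(\delta m)$. Fewer than $\delta m/2$ indices $j\in F$ have $|y\cdot c_j|>\tau$, so Lemma 4.1 applies. For each row $i$ covered by that lemma, put $w_{i,I}=1$ for one of the intervals it provides. Let all other weights be zero, and put $x_j:=-\operatorname{sgn}(y\cdot c_j)/(2s)$ for $j\in F$. This choice satisfies (4.3), whence

$$\min_{u\in Y}y\cdot u\le-\frac S{2s}+\frac{Nm\tau}M .$$

As $\tau$ decreases to $2S/(\delta m)$, the right side tends to $-\frac S{2s}+\frac{2NS}{\delta M}=0$. $\square$

## 5 The Rounding

The next lemma says that $C+H$ has small hereditary discrepancy once corrections from $Z_\sigma$ are allowed.

**LEMMA 5.1.** *For every orientation $\sigma$ and every $F\subseteq[m]$ there are $\chi\in\{-1,1\}^F$ and $v\in Z_\sigma$ such that*

$$\|(C+H)\chi+v\|_\infty\le2K+2.$$

*Proof.* If $|F|<\delta m$, the columns $F$ form a tame matrix. Its discrepancy is at most $2K$ by Lemma 2.1, and we take $v=0$.

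So let $|F|\ge\delta m$, and take $x$ and $w$ from Lemma 4.2. Call a row $i$ *good* if $\sum_{I\ni i}w_{i,I}\ge\frac12$. By (4.3), at most $2\delta m$ rows are not good.

*Step 1: Paths.* Let $i<i'$ be good rows that lie in no common support. Then $a_{I,i,i'}$ is defined for every interval $I\ni i$. Choose a sign $\varepsilon$ such that

$$\sum_{I\ni i:\ \sigma_{I,i,i'}=\varepsilon}w_{i,I}\ \ge\ \tfrac14.\tag{5.5}$$

Draw an arc from $i$ to $i'$ if $\varepsilon=1$, and from $i'$ to $i$ otherwise. In both cases the arc $(g,h)$ satisfies $e_h-e_g=\varepsilon(e_{i'}-e_i)$.

In the resulting digraph on the good rows, an independent set containing $i$ lies in the union of the $\ell$ supports containing $i$. Hence it has at most $2\ell s^7$ elements. By (F3) we can partition the good rows into at most $2\ell s^7$ directed paths. Let $\mathcal A$ be the set of arcs of these paths.

*Step 2: Flows.* We claim that for any numbers $\varphi_{gh}\in[0,N/8]$, $(g,h)\in\mathcal A$, there is a $v\in Z_\sigma$ with

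$$Cx+v=\sum_{(g,h)\in\mathcal A}\varphi_{gh}(e_h-e_g).\tag{5.6}$$

Consider an arc $(g,h)\in\mathcal A$ that came from the pair $i<i'$ and the sign $\varepsilon$. For the intervals appearing in (5.5), choose numbers $\lambda_{I,i,i'}\in[0,Nw_{i,I}/2]$ with sum $\varphi_{gh}$. Do this for every arc in $\mathcal A$, and set all remaining $\lambda_{I,i,i'}$ to zero. A row is incident with at most two arcs of $\mathcal A$, so $\sum_{i'}\lambda_{I,i,i'}\le Nw_{i,I}$. Therefore the numbers

$$\lambda_I:=N\sum_{i\in I}w_{i,I}-\sigma_I\sum_{i,i'}\lambda_{I,i,i'}\,\sigma_{I,i,i'}$$

satisfy $0\le\lambda_I\le2N|I|\le\Lambda$. The element of $Z_\sigma$ with these coefficients is

$$v=N\sum_{i,I}w_{i,I}\,\sigma_I\mathbf 1_I+\sum_{(g,h)\in\mathcal A}\varphi_{gh}(e_h-e_g),$$

and (5.6) follows from (4.4).

*Step 3: A linear program.* Put $\kappa:=16s^2=N/16$. Partition the rows into *groups* as follows. Every row that is not good forms a group by itself. So does each of the first $\kappa$ and the last $\kappa$ rows of each path. What remains of a path is cut into groups of $8s$ consecutive rows and at most one shorter group. The number of groups is at most

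$$2\delta m+\frac m{8s}+2\ell s^7(2\kappa+1)=(3+o(1))\,\delta m.$$

Consider the polytope of all $x'\in[-1,1]^F$ such that $Cx'=Cx$ and the entries of $H(x'-x)$ sum to zero on every group. It contains $x$. Since $C$ has rank at most $P=o(\delta m)$, at most $4\delta m$ equations suffice to describe it. Let $x'$ be an extremal point. By (F1), at most $4\delta m$ of the coordinates $x'_j$, $j\in F$, differ from $\pm1$.

Set $d:=H(x'-x)$. Lemma 3.2(i) gives $\|Hx\|_\infty\le1$ and $\|d\|_\infty\le4s$.

*Step 4: Cancelling $d$.* Let $i_1,\dots,i_t$ be one of the paths. For $0\le k\le t$ put

$$S_k:=d_{i_1}+\dots+d_{i_k},\qquad\psi_k:=\min\{k,\,t-k,\,\kappa\},\qquad\varphi_k:=S_k+\psi_k .$$

The sum $S_k$ vanishes at every group boundary. In particular, $S_k=0$ whenever $\psi_k<\kappa$. Every $k$ is within distance $4s$ of a group boundary, so $|S_k|\le16s^2=\kappa$. It follows that $0\le\varphi_k\le2\kappa=N/8$ and $\varphi_0=\varphi_t=0$.

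Give the arc $(i_k,i_{k+1})$ the value $\varphi_k$. Do the same on all paths, and take $v$ from Step 2. By (5.6),

$$(d+Cx+v)_{i_k}=d_{i_k}+\varphi_{k-1}-\varphi_k=\psi_{k-1}-\psi_k\in[-1,1].$$

On rows that are not good, both $d$ and $Cx+v$ vanish. Thus

$$\|(C+H)x'+v\|_\infty=\|Hx+d+Cx+v\|_\infty\le2.$$

The columns $j\in F$ with $x'_j\ne\pm1$ form a tame matrix by Lemma 3.2(ii). Lemma 2.1, rescaled from $[0,1]$ to $[-1,1]$, rounds these coordinates to $\pm1$ with an additional error of at most $2K$. $\square$

It remains to pass from signings to arbitrary vectors. We use the digit-by-digit rounding of [LSV86] and collect the corrections along the way.

*Proof.* [of Theorem 1.2] Let $(p,p')$ be a vector in the unit cube, where $p$ belongs to the columns of $C+H$ and $p'$ to those of $B$. Since $\operatorname{lindisc}(A,\cdot)$ is continuous, we may assume that $p\in2^{-t}\mathbb Z^m$ for some $t\ge1$.

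For each auxiliary vector $a$, let $\mu_a\in[0,2\Lambda]$ be the sum of $p'$ over the copies of $a$. Put $\sigma_a:=1$ if $\mu_a\le\Lambda$, and $\sigma_a:=-1$ otherwise. Then $\mu_a+\lambda\sigma_a\in[0,2\Lambda]$ for all $\lambda\in[0,\Lambda]$. Hence, for every $v\in Z_\sigma$, there is a vector $p''$ in the unit cube with $Bp''=Bp'+v$.

Set $p^{(t)}:=p$. For $k=t,\dots,1$, let $F_k$ be the set of coordinates in which $2^kp^{(k)}$ is odd. Take $\chi_k$ and $v_k$ from Lemma 5.1 for $\sigma$ and $F_k$, and put

$$p^{(k-1)}:=p^{(k)}+2^{-k}\chi_k\ \in\ [0,1]^m\cap2^{-(k-1)}\mathbb Z^m.$$

Then $z:=p^{(0)}$ is a $0,1$ vector. The set $Z_\sigma$ is convex and contains $0$, so it contains $v:=\sum_k2^{-k}v_k$. Moreover,

$$\|(C+H)(z-p)+v\|_\infty\le\sum_{k=1}^t2^{-k}(2K+2)\le2K+2.$$

Choose $p''$ for this $v$. As $B$ is tame, there is a $0,1$ vector $z'$ with $\|B(z'-p'')\|_\infty\le K$. The rounding $(z,z')$ of $(p,p')$ has error

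$$\big\|(C+H)(z-p)+v+B(z'-p'')\big\|_\infty\le3K+2.$$

Thus $\operatorname{lindisc}(A)=\mathcal O(\log^3s)$. On the other hand, $\operatorname{herdisc}(A)\ge\operatorname{disc}(C+H)=\Omega(\sqrt s)$ by Lemma 3.2(iii).

Given a large $n$, let $s$ be the largest power of two for which the left side of (3.2) is at most $n$. Pad $A$ with zero columns until it has $n$ columns. This changes neither discrepancy. We have $s\le m\le n$, and the maximality of $s$ gives $n=\mathcal O(s^{49}\log^3s)$. Hence $n^{1/100}=o(\sqrt s)$, which proves the theorem. $\square$

## 6 A Converse

The rounding above is free to use a very large number of auxiliary columns. If a few rows cover all columns, they bound the number of columns that a rounding can use. The volume argument behind the determinant bound [LSV86] then applies to the linear discrepancy itself.

*Proof.* [of Theorem 1.3] Put $L:=\operatorname{lindisc}(A)$ and $u:=r\ln(n+1)\ge1$. Let $A'$ be a $k\times k$ submatrix and $d:=|\det A'|^{1/k}$. By (1.1) it suffices to show that $d\le15uL$.

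If $k<uL$, then Hadamard's inequality gives $d\le\sqrt k\le k<uL$. So assume that $k\ge uL$.

Let $p$ have entries in $[0,1/u]$ on the columns of $A'$ and be zero elsewhere. Choose $z\in\{0,1\}^n$ with $\|A(p-z)\|_\infty\le L$. Summing over the $r$ covering rows shows that $z$ has at most $r(k/u+L)$ ones. The number of $0,1$ vectors with this property is at most

$$(n+1)^{r(k/u+L)}=e^{k+uL}\le e^{2k}.$$

Restricting to the rows of $A'$, we see that the parallelepiped $A'[0,1/u]^k$ is covered by at most $e^{2k}$ cubes of side length $2L$. Comparing volumes yields $(d/u)^k\le e^{2k}(2L)^k$. Therefore $d\le2e^2uL<15uL$. $\square$

## References

[BF81] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

[BH05] T. Bohman and R. Holzman. Linear versus hereditary discrepancy. *Combinatorica*, 25:39–47, 2005.

[BHT25] I. Balla, L. Hambardzumyan, and I. Tomon. Factorization norm and an inverse theorem for MaxCut. In *Proc. FOCS*, 2025.

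[Boh90] G. Bohus. On the discrepancy of 3 permutations. *Random Structures & Algorithms*, 1:215–220, 1990.

[Doe01] B. Doerr. Lattice approximation and linear discrepancy of totally unimodular matrices. In *Proc. SODA*, 2001.

[GM60] T. Gallai and A. N. Milgram. Verallgemeinerung eines graphentheoretischen Satzes von Rédei. *Acta Sci. Math. (Szeged)*, 21:181–186, 1960.

[JR22] H. Jiang and V. Reis. A tighter relation between hereditary discrepancy and determinant lower bound. In *Proc. SOSA*, 2022. arXiv:2108.07945.

[LN20] L. Li and A. Nikolov. On the computational complexity of linear discrepancy. In *Proc. ESA*, 2020. arXiv:2008.00044.

[LSV86] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *Europ. J. Combin.*, 7:151–160, 1986.

[Mat00] J. Matoušek. On the linear and hereditary discrepancies. *Europ. J. Combin.*, 21:519–521, 2000.

[MNT20] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020(3):751–780, 2020.
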